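# Dihedral Patterns and a Sharp Cheeger Inequality for Tensors of Graphs with Common Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensors whose $n$ slices are normalized adjacency matrices are considered. Eldén and Dehghan partition such a tensor by means of its best rank-$(2,2,\lambda)$ approximation, and study how a given reducibility structure shows in the approximation. Here the converse question is treated: what structure is forced when the core tensor has almost the largest possible norm? The answer is a *dihedral pattern*, a partition of the vertices into classes that each graph permutes by a symmetry of a regular polygon. Let $\delta$ be the relative shortfall of the squared core norm. If the $n\ge2$ graphs have common degrees and $\lambda=3$, then the relative edge weight $h$ violating the best pattern satisfies $\delta/40\le h\le30\,\delta^{1/(2n)}$. The upper bound is optimal up to an absolute constant for every $n\ge2$, and a weighted form of it holds for arbitrary degrees. Two further results are proved for common degrees. For $\lambda=1$, the shortfall is within a constant factor of the absolute spectral gap of the mean graph. For $r,n\ge2$, a nearly maximal core of rank $(r,r,\lambda)$ forces $h$ to be small if and only if $\min(r,\lambda,n)\le2$.

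## 1. Introduction

Spectral partitioning of a graph rests on two implications. If the graph is almost disconnected, then the second eigenvalue of its normalized adjacency matrix is close to 1. Conversely, by the Cheeger inequality, an eigenvalue $1-\delta$ yields a cut of conductance $O(\sqrt\delta)$; see, e.g., [4]. The second implication is what justifies the method when nothing is known about the graph in advance.

Eldén and Dehghan [6] extend the method to a tensor $\mathcal A\in\mathbb R^{m\times m\times n}$ whose 3-slices are the normalized adjacency matrices of $n$ graphs on the same vertices. They solve

$$\max_{X,Z}\|\mathcal A\cdot(X,X,Z)\|,\qquad X^{\mathsf T}X=I_r,\quad Z^{\mathsf T}Z=I_\lambda,\tag{1.1}$$

for $r=2$ and $\lambda=1,2,3$, and describe the solution when $\mathcal A$ is reducible or nearly so. This corresponds to the first implication. We ask for the second.

The core tensor $\mathcal F$ of the solution satisfies $\|\mathcal F\|^2\le rn$, so we write

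$$\|\mathcal F\|^2=rn\,(1-\delta_{r,\lambda}).$$

*What does a small value of $\delta_{2,\lambda}$ imply about the graphs?*

One might expect a cut across which almost every graph is nearly disconnected or nearly bipartite. This is false even when $\delta_{2,2}=0$. One must allow partitions into any number of classes, arranged as the corners of a regular polygon, on which each graph acts as the identity, the half-turn, or a reflection. Let $h$ be the relative weight of the edges that violate the best such pattern (Definition 4.2). For $n\ge2$ graphs with common degrees we prove

$$\frac{\delta_{2,3}}{40}\le h\le30\,\delta_{2,3}^{1/(2n)}.\tag{1.2}$$

For every $n\ge2$ and $0<\delta\le1$ we also construct regular graphs with $\delta_{2,3}\le\delta_{2,2}\le\delta$ and $h\ge\delta^{1/(2n)}/250$. Thus the core norm alone certifies a good partition only when it is exponentially close, in $n$, to its upper bound. The exponent comes from simultaneous Diophantine approximation.

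Section 2 contains notation, and Section 3 recalls the case of one graph. Dihedral patterns are introduced in Section 4. In Section 5 we give a rounding algorithm, valid for arbitrary degrees, deduce (1.2), and treat the ranks $(2,2,1)$ and $(r,r,2)$. The examples in Section 6 show that the upper bound in (1.2) is sharp, and that no bound of this kind exists when $r$, $\lambda$ and $n$ are all at least 3.

The closest earlier results are the Cheeger inequalities for the connection Laplacian [1] and for graphs with cyclic signatures [9]. There the group elements on the edges are given, and the vertex labels are either continuous or belong to a given finite group. The exponent is then $1/2$. In (1.1) the group elements come out of the optimization, and a finite group has to be found. We adapt from [9] the rounding by random sectors, and from [1] the idea of comparing the row lengths of the solution with a constant. Exponents that depend on the number of generators also occur in the stability theory of commuting permutations [2]. Recovery guarantees for Tucker approximations under random multilayer models are given in [8]. We are not aware of an earlier worst-case converse for (1.1).

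## 2. Tensor Concepts and Preliminaries

We follow the notation of [6]. The 3-slices of $\mathcal A=(a_{ijk})$ are $A_k=\mathcal A(:,:,k)$, and $\mathcal A\cdot(X,Y,Z)$ has the elements $\sum_{i,j,k}a_{ijk}x_{i\alpha}y_{j\beta}z_{k\gamma}$. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$.

For a symmetric $B\in\mathbb R^{r\times r}$, the matrix $R=\operatorname{sign}(B)$ is obtained by replacing the nonnegative eigenvalues by $1$ and the others by $-1$. It is symmetric and orthogonal. If $\|B\|_2\le1$, then

$$\operatorname{tr}(RB)\ge\|B\|^2,\qquad\|R-B\|^2\le r-\|B\|^2.\tag{2.1}$$

### 2.1. Normalized Tensors

Let $G_1,\dots,G_n$ be symmetric nonnegative $m\times m$ matrices with positive row sums. They are the adjacency matrices of weighted graphs, in which loops are allowed. Let $D_k$ be the diagonal matrix of row sums (degrees) of $G_k$. The tensor with slices

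$$A_k=D_k^{-1/2}G_kD_k^{-1/2}$$

is called *normalized*. Its slices are symmetric and nonnegative, and $\|A_k\|_2=1$.

We say that $\mathcal A$ has *common degrees* if all the degree vectors are proportional to one probability vector $p$. This holds, for instance, if every graph is regular. In that case

$$\nu_k(i,j)=a_{ijk}\sqrt{p_ip_j}$$

is the edge weight in graph $k$, scaled to a probability distribution on ordered pairs. Both its marginals equal $p$. We write $\mathbb E_k$ for expectation over $(i,j)\sim\nu_k$, $\bar{\mathbb E}=\frac1n\sum_k\mathbb E_k$ for the mean over the graphs, and $\mathbb E$ for expectation over $i\sim p$.

### 2.2. The Deficiency of the Best Approximation

For $2\le r\le m$ the *deficiency* of a normalized tensor is

$$\delta_{r,\lambda}=1-\frac1{rn}\max_{X,Z}\|\mathcal A\cdot(X,X,Z)\|^2,$$

where $X$ and $Z$ have $r$ and $\min(\lambda,n)$ orthonormal columns, respectively. Put $B_k=X^{\mathsf T}A_kX$, so that $\|B_k\|_2\le1$. The singular value decomposition of the matrix whose rows are the vectorized $B_k$ gives

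$$\max_Z\|\mathcal A\cdot(X,X,Z)\|^2=\max_{\dim\mathcal L\le\lambda}\sum_k\|P_{\mathcal L}B_k\|^2,\tag{2.2}$$

where $P_{\mathcal L}$ is the orthogonal projection onto a space $\mathcal L$ of symmetric matrices. The symmetric $2\times2$ matrices form a space of dimension 3, and hence

$$\delta_{2,1}\ge\delta_{2,2}\ge\delta_{2,3}=1-\frac1{2n}\max_X\sum_k\|B_k\|^2\ge0.$$

Also, $\delta_{2,\lambda}=\delta_{2,3}$ for $\lambda\ge3$. The following lemma gives upper bounds for the deficiency.

**Lemma 2.1.** *Let $\mathcal A$ be normalized with common degrees. Let $f:\{1,\dots,m\}\to\mathbb R^r$ satisfy $\mathbb E\,ff^{\mathsf T}\succeq\gamma I$, where $\gamma>0$. Then there is an $X$ with $r$ orthonormal columns such that, for every $k$ and every $R_k\in\mathbb R^{r\times r}$,*

$$r-\|X^{\mathsf T}A_kX\|^2\le\gamma^{-1}\,\mathbb E_k\|f(j)-R_kf(i)\|^2.$$

*Proof.* Put $\Gamma=\mathbb E\,ff^{\mathsf T}$, $\tilde f=\Gamma^{-1/2}f$ and $\tilde R=\Gamma^{-1/2}R_k\Gamma^{1/2}$. Let $X$ have the rows $\sqrt{p_i}\,\tilde f(i)^{\mathsf T}$. Then $X^{\mathsf T}X=I$ and $B_k=\mathbb E_k\tilde f(i)\tilde f(j)^{\mathsf T}$, so

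$$\mathbb E_k\|\tilde f(j)-\tilde R\tilde f(i)\|^2=r-\|B_k\|^2+\|\tilde R-B_k\|^2.$$

The vector on the left is $\Gamma^{-1/2}(f(j)-R_kf(i))$, and $\|\Gamma^{-1/2}\|_2^2\le\gamma^{-1}$. ∎

## 3. Background: The Cheeger Inequality for One Graph

Let $n=1$, and let $1=\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the normalized adjacency matrix. Then $\delta_{2,1}=(1-\sigma_2^2)/2$, so the deficiency is comparable to the *absolute spectral gap* $1-\sigma_2$.

The *conductance* of a set $S$ with $0<p(S)\le1/2$ is $\nu_1(S\times S^c)/p(S)$. The *bipartiteness ratio* of a nonzero $y\in\{-1,0,1\}^m$ is $\mathbb E_1|y_i+y_j|/(2\,\mathbb E|y_i|)$. We will compare the tensor case with three facts.

**B1.** $\sigma_2=1$ if and only if the graph is disconnected or bipartite.

**B2.** There is a set with conductance at most $\sqrt{2(1-\sigma_2)}$ or a vector with bipartiteness ratio at most $\sqrt{2(1-\sigma_2)}$; see [4, 10].

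**B3.** If the graph is connected, then the range of the best rank-2 approximation contains a positive vector.

## 4. Dihedral Patterns

We begin with an example in which the analogues of B1 and B3 fail.

**Example 4.1.** Let $m=n=3$. Put $a_{ijk}=1$ if $i+j\equiv k\pmod3$, and $a_{ijk}=0$ otherwise. The slices are the three reflections of a triangle. They act as reflections on the plane $\mathbf 1^\perp$, where $\mathbf 1=(1,1,1)^{\mathsf T}$. Plane reflections lie in the 2-dimensional space of traceless symmetric matrices, so $\delta_{2,2}=0$ by (2.2). Yet the union of the graphs is complete, and none of them is bipartite.

Any optimal $U$ satisfies $\|U^{\mathsf T}A_kU\|=\|A_kU\|$ for all $k$. Its range is therefore invariant under all permutations, and must equal $\mathbf 1^\perp$. This plane contains no nonzero nonnegative vector, so $U$ cannot be rotated to the indicator form used in [6, Section 6].

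The example suggests the following definition.

**Definition 4.2.** A *pattern* consists of a nonconstant labeling $c:\{1,\dots,m\}\to\mathbb Z_q$, for some $q\ge2$, and permutations $g_1,\dots,g_n$ of $\mathbb Z_q$. Its *classes* are $V_a=c^{-1}(a)$. A pair $(i,j)$ is *violated in graph $k$* if $c(j)\ne g_k(c(i))$. The pattern is *dihedral* if every $g_k$ has one of the forms

$$a\mapsto a,\qquad a\mapsto a+q/2\quad(q\text{ even}),\qquad a\mapsto t_k-a.$$

For a tensor with common degrees, let $v_k$ be the $\nu_k$-measure of the pairs violated in graph $k$, and put

$$v=\frac1n\sum_kv_k,\qquad M=1-\max_ap(V_a).$$

Then $h$ is the minimum of $v/M$ over dihedral patterns, and $h_*$ is the minimum over all patterns.

For $q=2$, a pattern without violated edges makes every slice block diagonal or block antidiagonal with respect to one partition. This covers the block diagonal and the bipartite tensors of [6, Section 5]. Example 4.1 has such a pattern with $q=3$.

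Let $\chi_S$ be the indicator function of a set $S$. Taking $c=\chi_S$ and every $g_k$ equal to the identity, we get

$$\bar{\mathbb E}\,|\chi_S(i)-\chi_S(j)|\ge h\,\min\{p(S),1-p(S)\}.\tag{4.1}$$

The left side is at most twice the minimum on the right, so $h_*\le h\le2$. We will prove the upper bounds for $h$, and the lower bounds in Section 6 for $h_*$. Hence the upper bounds would not improve if arbitrary permutations were admitted.

## 5. Best Approximations with Small Deficiency

### 5.1. Rounding to a Dihedral Pattern

When the deficiency is small, most of the matrices $U^{\mathsf T}A_kU$ are close to $I$, $-I$, or a reflection. Algorithm 1 moves the axes of the reflections so that they generate a finite group. It then divides the circle into arcs that this group permutes.

> **Algorithm 1.** Rounding of $U\in\mathbb R^{m\times2}$, $U^{\mathsf T}U=I$, with an integer parameter $N\ge1$.
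>
> 1. Write row $i$ of $U$ as $\sqrt2\,u_i(\cos2\pi\theta_i,\sin2\pi\theta_i)$, with $u_i\ge0$. The matrix $R_k=\operatorname{sign}(U^{\mathsf T}A_kU)$ acts on $\theta\in\mathbb R/\mathbb Z$ as $T_k\theta=\theta$, $\ \theta+\frac12$, or $\alpha_k-\theta$. If reflections occur, rotate $U$ so that one of the $\alpha_k$ is 0.
> 2. Find a multiple $Q$ of 6, with $6\le Q\le6N^{n-1}$, and integers $\tau_k$ such that $|Q\alpha_k-\tau_k|\le1/N$ for all the reflections.
> 3. Put $q=2Q$. In the three cases of step 1, put $g_k(a)=a$, $\ a+Q$, and $2\tau_k-a$, respectively.
> 4. Put $c(i)=\lfloor Q\theta_i+\xi\rfloor+\lceil Q\theta_i-\xi\rceil \bmod q$. Choose $\xi\in(0,\frac12)$ to minimize the sum of $a_{ijk}u_iu_j$ over all violations.

Step 2 is possible by Dirichlet's theorem: given $d$ real numbers, there is an integer between 1 and $N^d$ whose products with all of them are within $1/N$ of integers. It is applied to the nonzero numbers $6\alpha_k$, of which there are at most $n-1$.

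**Proposition 5.1.** *Let $\mathcal A$ be normalized, with arbitrary degrees. Let $U\in\mathbb R^{m\times2}$ have orthonormal columns, and assume that*

$$\sum_k\|U^{\mathsf T}A_kU\|^2\ge2n(1-\delta),\qquad0\le\delta\le1.$$

*Put $u_i=\|U(i,:)\|/\sqrt2$, and give the triple $(i,j,k)$ the weight $\mu_{ijk}=a_{ijk}u_iu_j/n$. Then the total weight lies in $[1-\delta,1]$. For a suitable $N$, Algorithm 1 gives a dihedral pattern such that*

$$\sum_{i\in V_a}u_i^2\le\frac23\quad\text{for all }a,\qquad\sum_{\text{violated}}\mu_{ijk}\le9\,\delta^{1/(2n)}.$$

*Proof.* The condition $U^{\mathsf T}U=I$ is equivalent to

$$\sum_iu_i^2=1,\qquad\sum_iu_i^2\,\mathrm e^{4\pi\mathrm i\theta_i}=0.\tag{5.1}$$

Since $\|A_k\|_2=1$, the total weight is at most 1. Let $d_{ijk}=\operatorname{dist}(\theta_j-T_k\theta_i,\mathbb Z)$. By (2.1),

$$\sum_{i,j,k}\mu_{ijk}\cos2\pi d_{ijk}=\frac1{2n}\sum_k\operatorname{tr}(R_kU^{\mathsf T}A_kU)\ge1-\delta.$$

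Thus the total weight is at least $1-\delta$. Moreover, $1-\cos2\pi d\ge8d^2$ for $0\le d\le\frac12$, so $8\sum\mu_{ijk}d_{ijk}^2\le\delta$. The Cauchy–Schwarz inequality gives

$$\sum_{i,j,k}\mu_{ijk}d_{ijk}\le\sqrt{\delta/8}.\tag{5.2}$$

The function $\phi(s)=\lfloor s+\xi\rfloor+\lceil s-\xi\rceil$ is nondecreasing and satisfies

$$\phi(-s)=-\phi(s),\qquad\phi(s+1)=\phi(s)+2.\tag{5.3}$$

Hence $c(i)=\phi(Q\theta_i)\bmod q$ depends only on $\theta_i$ modulo 1, and the angles in one class lie in an arc of length $1/Q\le1/6$. Let $\beta$ be the midpoint of this arc, and let $P$ be the sum of $u_i^2$ over the class. On the arc, $\cos4\pi(\theta-\beta)\ge\frac12$. By (5.1),

$$0=\sum_iu_i^2\cos4\pi(\theta_i-\beta)\ge\frac P2-(1-P),$$

so $P\le2/3$ for every $\xi$. In particular, $c$ is nonconstant.

Now draw $\xi$ uniformly from $(0,\frac12)$. The function $\phi$ jumps only at points whose distance to $\mathbb Z$ equals $\xi$. This distance is a 1-Lipschitz function, so

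$$\Pr\{\phi(s)\ne\phi(s')\}\le2|s-s'|.$$

Since $Q$ is even, (5.3) gives $g_k(c(i))=\phi(s)\bmod q$, where $s=Q\theta_i$, $\ Q\theta_i+Q/2$, or $\tau_k-Q\theta_i$ in the three cases. In each case $Q\theta_j$ differs from $s$, modulo $Q$, by at most $Qd_{ijk}+1/N$. By (5.2), the expected violated weight is at most

$$2Q\sqrt{\delta/8}+\frac2N\le3\sqrt2\,N^{n-1}\sqrt\delta+\frac2N.$$

For $\delta>0$, put $\varepsilon=\delta^{1/(2n)}$ and $N=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. The bound is then at most $(3\sqrt2+4)\varepsilon<9\varepsilon$. For $\delta=0$ the bound is $2/N$. The violated weight can take only finitely many values, so it vanishes for large $N$. ∎

The proposition does not require $U$ to be a global maximizer, which is useful since (1.1) is nonconvex. For $\delta>0$, step 2 examines at most $\delta^{-1/2}$ integers, and step 4 compares $O(m)$ labelings.

### 5.2. The Cheeger Inequality

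For common degrees, the weights $\mu_{ijk}$ can be replaced by the edge weights of the graphs.

**Proposition 5.2.** *Let $\mathcal A$ be normalized with common degrees. Then $\delta_{2,3}\le40h$. If $n\ge2$, then also*

$$h\le30\,\delta_{2,3}^{1/(2n)}\le30\,\delta_{2,2}^{1/(2n)}.$$

*Proof.* We first prove the upper bound for $h$. Put $\delta=\delta_{2,3}$ and $\varepsilon=\delta^{1/(2n)}$, and apply Proposition 5.1 to an optimal $U$. With $\rho_i=u_i/\sqrt{p_i}$ we have $\mathbb E\rho^2=1$ and $n\mu_{ijk}=\nu_k(i,j)\rho_i\rho_j$. The total weight is at least $1-\delta$, so $\bar{\mathbb E}(\rho_i-\rho_j)^2\le2\delta$. Since $\bar{\mathbb E}(\rho_i+\rho_j)^2\le4$ and $n\ge2$,

$$\bar{\mathbb E}|\rho_i^2-\rho_j^2|\le2\sqrt{2\delta}\le3\varepsilon^2.$$

Let $s$ be a median of $\rho^2$ with respect to $p$. Integrating (4.1) over the level sets $\{\rho^2>t\}$ gives

$$\bar{\mathbb E}|\rho_i^2-\rho_j^2|\ge h\,\mathbb E|\rho^2-s|.$$

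Put $\eta=\mathbb E(1-\rho^2)_+=\frac12\mathbb E|\rho^2-1|$. As $|1-s|\le\mathbb E|\rho^2-s|$, we have $\eta\le\mathbb E|\rho^2-s|$. Therefore $h\eta\le3\varepsilon^2$.

Suppose that $h>30\varepsilon$. Then $\eta\le\varepsilon/10$, and $\varepsilon<1/15$ because $h\le2$. Note that

$$1-\rho_i\rho_j\le(1-\rho_i^2)_++(1-\rho_j^2)_+.$$

The pattern of Proposition 5.1 therefore has $v\le9\varepsilon+2\eta\le9.2\,\varepsilon$. Its classes satisfy $p(V_a)\le\frac23+\eta$, so $M\ge\frac13-\frac1{150}$. Hence $h\le v/M\le29\varepsilon$, a contradiction.

For the lower bound, take any dihedral pattern. We show that $\delta_{2,3}\le40v/M$ by applying Lemma 2.1 in three cases.

*Case 1: some class has $p(V_a)>3/5$.* Take $f=(\chi_{V_a},1-\chi_{V_a})^{\mathsf T}$, $\gamma=M$ and $R_k=I$. If $g_k(a)=a$, then every pair with exactly one end in $V_a$ is violated. If $g_k(a)\ne a$, then all of $V_a\times V_a$ is violated, so $v_k\ge1-2M>1/5$, while the pairs with exactly one end in $V_a$ have measure at most $2M<4/5$. In both cases these pairs have measure at most $4v_k$. The lemma gives $2-\|B_k\|^2\le8v_k/M$, and so $\delta_{2,3}\le4v/M$.

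*Case 2: all classes have measure at most $3/5$, and $p\{i:2c(i)=b\}>4/5$ for some $b\in\mathbb Z_q$.* Then $q$ is even, and this set is the union of two classes $V_a$ and $V_{a+q/2}$, each of measure greater than $1/5$. Let $f$ consist of their two indicator functions, and take $\gamma=1/5$. The map $g_k$ sends $\{a,a+q/2\}$ to itself or to a disjoint pair. In the first event, let $R_k$ be the induced permutation matrix. In the second event $v_k>3/5$, and we let $R_k=0$. Either way $\mathbb E_k\|f(j)-R_kf(i)\|^2\le2v_k$, and so $\delta_{2,3}\le5v$.

*Case 3: $p\{i:2c(i)=b\}\le4/5$ for all $b$.* With $\omega=\mathrm e^{2\pi\mathrm i/q}$,

$$\frac1q\sum_{\ell\in\mathbb Z_q}\left|\mathbb E\,\omega^{2\ell c}\right|^2=\sum_bp\{2c=b\}^2\le\frac45.$$

Choose an $\ell$ whose term is at most $4/5$, and let $f=\omega^{\ell c}$, with values in $\mathbb C=\mathbb R^2$. The eigenvalues of $\mathbb E\,ff^{\mathsf T}$ are $(1\pm|\mathbb E\,\omega^{2\ell c}|)/2>1/20$. According to the form of $g_k$, let $R_k$ be the real linear map $z\mapsto z$, $\ (-1)^\ell z$, or $\omega^{\ell t_k}\bar z$. Then $f(j)=R_kf(i)$ unless $(i,j)$ is violated. The lemma gives $2-\|B_k\|^2\le80v_k$, and so $\delta_{2,3}\le40v$. ∎

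The lower bound needs $\lambda=3$. If the slice $I$ is added to Example 4.1, then still $h=0$. However, the restrictions of the slices to $\mathbf 1^\perp$ now span three dimensions, so $\delta_{2,2}>0$.

We can now state the tensor version of B1, for arbitrary degrees.

**Corollary 5.3.** *A normalized tensor has $\delta_{2,3}=0$ if and only if there is a nonnegative unit vector $u$ with $A_ku=u$ for all $k$, such that the graphs induced on the support of $u$ have a dihedral pattern without violated edges.*

*Proof.* If $\delta_{2,3}=0$, then Proposition 5.1 gives the pattern. It also gives $u^{\mathsf T}A_ku=1$ for all $k$, and hence $A_ku=u$.

Conversely, the subtensor on the support of $u$ is the normalized tensor of the weights $a_{ijk}u_iu_j$, which have the common degrees $u_i^2$. It has $h=0$, and thus $\delta_{2,3}=0$ by Proposition 5.2. Extend its optimal matrix $X$ by zero rows. ∎

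### 5.3. Rank $(2,2,1)$

For $\lambda=1$ the deficiency is determined, up to a constant factor, by the mean graph.

**Proposition 5.4.** *Let $\mathcal A$ be normalized with common degrees, and let $\sigma_2$ be the second singular value of $\bar A=\frac1n\sum_kA_k$. Then*

$$\delta_{2,1}\le1-\sigma_2\le18\,\delta_{2,1}.$$

*Proof.* Take $Z=\mathbf 1/\sqrt n$, and let $X$ contain eigenvectors of $\bar A$ for the two eigenvalues of largest modulus. The squared core norm is $n(1+\sigma_2^2)\ge2n\sigma_2$, which proves the first inequality.

Let $(U,U,w)$ be optimal. Put $\delta=\delta_{2,1}$, $B_k=U^{\mathsf T}A_kU$, $F=\sum_kw_kB_k$ and $R=\operatorname{sign}(F)$. After a rotation of $U$ we may assume that $R$ is diagonal. Since $\|F\|_2\le\sqrt n$,

$$\operatorname{tr}(RF)\ge\|F\|^2/\sqrt n=2\sqrt n\,(1-\delta).$$

The numbers $\zeta_k=\operatorname{tr}(RB_k)$ satisfy $|\zeta_k|\le2$ and $\sum_k\zeta_k^2\ge(\operatorname{tr}RF)^2$. Hence

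$$\frac1n\sum_k|\zeta_k|\ge2(1-\delta)^2\ge2-4\delta.$$

Put $z_i=(U(i,1)+\mathrm i\,U(i,2))/\sqrt{2p_i}$, so that $\mathbb E|z|^2=1$ and $\mathbb Ez^2=0$. With $s_k=\operatorname{sign}\zeta_k$,

$$\frac1n\sum_k\mathbb E_k|z_j-s_kRz_i|^2=2-\frac1n\sum_k|\zeta_k|\le4\delta.\tag{5.4}$$

Let $\rho=|z|$ and $y=z^2/|z|$, with $y=0$ where $z=0$. As functions of $z$, these are even and have Lipschitz constants 1 and 2, respectively. Replacing $z$ by $Rz$ either preserves $y$ or conjugates it. Choose $\psi\in\{\operatorname{Re}y,\operatorname{Im}y\}$ with $\mathbb E\psi^2\ge1/2$. By (5.4), for a sign that does not depend on $k$,

$$\bar{\mathbb E}(\rho_j-\rho_i)^2\le4\delta,\qquad\bar{\mathbb E}(\psi_j\pm\psi_i)^2\le16\delta.$$

Furthermore $\mathbb E\rho\psi=0$, because $\rho y=z^2$. Normalizing the vectors $(\sqrt{p_i}\rho_i)$ and $(\sqrt{p_i}\psi_i)$, we obtain orthonormal $x_1,x_2$ with

$$|x_1^{\mathsf T}\bar Ax_1|+|x_2^{\mathsf T}\bar Ax_2|\ge(1-2\delta)+(1-16\delta).$$

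By Ky Fan's inequality for singular values, the left side is at most $1+\sigma_2$. ∎

By B2, the mean graph has a set with conductance at most $6\sqrt{\delta_{2,1}}$ or a vector with bipartiteness ratio at most $6\sqrt{\delta_{2,1}}$. Thus B2 extends to $\lambda=1$ with the classical exponent, for any number of graphs with common degrees.

### 5.4. Rank $(r,r,2)$

We need the case of two rows in the volume sampling theorem of [5]. It states that every finite family of vectors contains at most two members whose span has a sum of squared distances to the family at most three times that of the best subspace of dimension at most 2.

**Proposition 5.5.** *For every normalized tensor and $r\ge2$, we have $\delta_{2,3}\le20\,\delta_{r,2}$. Consequently, for common degrees, $n\ge2$ and $\lambda\le2$,*

$$h\le64\,\delta_{r,\lambda}^{1/(2n)}.$$

*Proof.* Put $\delta=\delta_{r,2}$, and let $X$ and $\mathcal L$ be optimal in (2.2). With $R_k=\operatorname{sign}(B_k)$, (2.1) gives

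$$\sum_k\left(\|R_k-B_k\|^2+\|B_k-P_{\mathcal L}B_k\|^2\right)\le\sum_k\left(r-\|P_{\mathcal L}B_k\|^2\right)=rn\delta.$$

Thus $\sum_k\operatorname{dist}(R_k,\mathcal L)^2\le2rn\delta$. By [5], there are $R',R''$ among the $R_k$ whose span $\mathcal M$ satisfies $\sum_k\operatorname{dist}(R_k,\mathcal M)^2\le6rn\delta$. By the triangle inequality,

$$\sum_k\operatorname{dist}(B_k,\mathcal M)^2\le(1+\sqrt6)^2rn\delta\le12rn\delta.$$

By Jordan's lemma, $\mathbb R^r$ is an orthogonal sum of lines and planes that are invariant under both $R'$ and $R''$. Indeed, the symmetric matrices $R'$ and $R'R''+R''R'$ commute. If $x$ is a common eigenvector, then $\operatorname{span}(x,R''x)$ and its orthogonal complement are invariant, and one continues by induction. After joining the lines in pairs, we have $\lfloor r/2\rfloor\ge r/3$ planes and at most one line.

All matrices in $\mathcal M$ are block diagonal in this decomposition. Let $B_k^{(l)}$ be the diagonal blocks of $B_k$, of orders $r_l$. Then

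$$\sum_l\sum_k\left(r_l-\|B_k^{(l)}\|^2\right)\le\sum_k\left(r-\|B_k\|^2+\operatorname{dist}(B_k,\mathcal M)^2\right)\le13rn\delta.$$

All terms on the left are nonnegative, so some plane has $\sum_k(2-\|B_k^{(l)}\|^2)\le39n\delta$. Hence $\delta_{2,3}\le20\delta$. The last assertion follows from Proposition 5.2, since $\delta_{r,2}\le\delta_{r,1}$ and $30\cdot20^{1/4}<64$. ∎

## 6. Examples

We give two constructions, based on the groups $\mathbb Z_m$ and $\mathrm{SO}(3)$. In this section and in the appendix, $|E|$ is the measure of $E$ under the invariant probability measure of the group. In both proofs a pattern with many classes is reduced to a single almost invariant set, by comparing the labeling with a translate of itself.

### 6.1. Sharpness of the Exponent

**Proposition 6.1.** *For every $n\ge2$ and $0<\delta\le1$ there is a normalized tensor of $n$ connected regular graphs, with loops, such that*

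$$\delta_{2,3}\le\delta_{2,2}\le\delta,\qquad h\ge h_*\ge\frac{\delta^{1/(2n)}}{250}.$$

*Proof.* By Bertrand's postulate there is a prime $m$ with $\pi/\sqrt\delta<m\le2\pi/\sqrt\delta$. Put $L=\mathrm e\,m^{1/n}$, and take $b_1=1,b_2,\dots,b_n\in\mathbb Z_m$ from Lemma A.1 in Appendix A. Let $t_1=0$ and $t_k=t_{k-1}+b_k$ for $k\ge2$. For $i,j\in\mathbb Z_m$ define

$$a_{ijk}=\begin{cases}1/2&\text{if }i+j\in\{t_k,t_k+1\},\\0&\text{otherwise.}\end{cases}$$

Each graph is a path through all the vertices with a loop at each end, and all degrees equal 2.

Let $U$ have the rows $\sqrt{2/m}\,(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m)$. Then $U^{\mathsf T}U=I$ and

$$U^{\mathsf T}A_kU=\cos\frac\pi m\begin{pmatrix}\cos\varphi_k&\sin\varphi_k\\\sin\varphi_k&-\cos\varphi_k\end{pmatrix},\qquad\varphi_k=\frac{(2t_k+1)\pi}m.$$

These matrices are traceless, so (2.2) gives $\delta_{2,2}\le\sin^2(\pi/m)\le\delta$.

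Now take any pattern, and put $E_s=\{x:c(x)\ne c(x+s)\}$. Each $v_k$ is the mean of the measures of the two sets

$$F_k=\{i:c(t_k-i)\ne g_k(c(i))\},\qquad F_k'=\{i:c(t_k+1-i)\ne g_k(c(i))\}.$$

For $i\notin F_k\cup F_k'$ we have $c(t_k+1-i)=c(t_k-i)$. Hence $|E_1|\le2v_k$ for every $k$, and so $|E_1|\le2v$. For $k\ge2$ and $i\notin F_k\cup F_{k-1}$ we have

$$c(t_k-i)=g_kg_{k-1}^{-1}\big(c(t_{k-1}-i)\big).$$

Thus, for each $k$, there is a permutation $\tilde g_k$ such that $c(x+b_k)=\tilde g_k(c(x))$ outside an exceptional set. This set has measure at most $2v_1$ for $k=1$, and at most $2v_{k-1}+2v_k$ for $k\ge2$. These bounds sum to at most $4nv$.

If neither $x$ nor $x+s$ is exceptional, then $x\in E_s$ if and only if $x+b_k\in E_s$. Therefore $\sum_k|E_s\triangle(E_s+b_k)|\le8nv$, and Lemma A.1 gives

$$|E_s|\,(1-|E_s|)\le8Lv\qquad\text{for all }s.\tag{6.1}$$

If $|E_1|>M/3$, then $M<6v$. Assume instead that $|E_1|\le M/3$. We have $|E_0|=0$ and $|E_{s+1}|\le|E_s|+|E_1|$, and the mean of $|E_s|$ over $s$ is $1-\sum_a|V_a|^2\ge M$. So some $s$ satisfies $M/3\le|E_s|\le2M/3$. For this $s$ the left side of (6.1) is at least $2M/9$.

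In both cases $M\le36Lv$. Finally, since $n\ge2$,

$$36L\le36\,\mathrm e\sqrt{2\pi}\,\delta^{-1/(2n)}<250\,\delta^{-1/(2n)}.\qquad∎$$

Together with Proposition 5.2 this gives, for $n\ge2$, $0<\delta\le1$ and $\lambda=2,3$,

$$\frac{\delta^{1/(2n)}}{250}\le\sup\{h:\delta_{2,\lambda}\le\delta\}\le30\,\delta^{1/(2n)},$$

where the supremum is over normalized tensors with $n$ slices and common degrees. The rows of $U$ in the example have equal length, so Proposition 5.1 is also sharp up to an absolute constant.

### 6.2. Failure in Rank $(3,3,3)$ and Above

We use the following theorem of Bourgain and Gamburd [3, Theorem 1]. If finitely many elements $s_k\in\mathrm{SU}(2)$ with algebraic entries generate a dense subgroup, then there is a $\kappa>0$ such that

$$\sum_k\|\psi(s_k\,\cdot)-\psi\|_{L^2}^2\ge\kappa\|\psi\|_{L^2}^2$$

for all $\psi\in L^2(\mathrm{SU}(2))$ with mean zero. Discretizing an action with such a gap is a known way to construct expanders; see [11].

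**Proposition 6.2.** *There is an absolute constant $\kappa_0>0$ with the following property. For all $r,\lambda,n\ge3$ and $\delta>0$ there is a normalized tensor of $n$ weighted graphs with common degrees such that $\delta_{r,\lambda}\le\delta$ and $h_*\ge\kappa_0$.*

*Proof.* Let $s_1,s_2,s_3\in\mathrm{SO}(3)$ be the half-turns about the axes $e_1$, $(3e_1+4e_2)/5$ and $(3e_1+4e_3)/5$. The products $s_1s_2$ and $s_1s_3$ are rotations about $e_3$ and $e_2$ through $\pm2\arccos(3/5)$, an irrational multiple of $\pi$. So the half-turns generate a dense subgroup. Their lifts to $\mathrm{SU}(2)$ have algebraic entries and also generate a dense subgroup. Applying the theorem to centered indicator functions gives

$$\sum_{k=1}^3|E\triangle s_kE|\ge\kappa\,|E|\,(1-|E|)\tag{6.2}$$

for all measurable $E\subset\mathrm{SO}(3)$.

Define $s_k$ for $3<k\le n$ by periodic repetition. Partition $\mathrm{SO}(3)$ into measurable cells $C_1,\dots,C_m$ of positive measure and small diameter, and put

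$$G_k(i,j)=|C_i\cap s_kC_j|.$$

Since $s_k^2=I$, these matrices are symmetric. They have the common degrees $p_i=|C_i|$.

Consider the functions $x\mapsto Y(xe_1)$ on $\mathrm{SO}(3)$, where $Y$ is a real spherical harmonic of degree $\lfloor(r-1)/2\rfloor$, and add the constants if $r$ is even. This gives an $r$-dimensional space that is invariant under left translations. Let the components of $f:\mathrm{SO}(3)\to\mathbb R^r$ be an orthonormal basis of it. Then $f(s_kx)=R_kf(x)$ for orthogonal matrices $R_k$.

Choose points $x_i\in C_i$, and put $f_0(i)=f(x_i)$. Given $\eta>0$, take the cells so small that $f$ varies by at most $\eta$ on each of them and $\mathbb E\,f_0f_0^{\mathsf T}\succeq I/2$. Then $\|f_0(j)-R_kf_0(i)\|\le2\eta$ whenever $G_k(i,j)>0$. Lemma 2.1 gives $r-\|B_k\|^2\le8\eta^2$. There are at most three distinct slices, so $\delta_{r,\lambda}\le8\eta^2/r$ by (2.2). This is at most $\delta$ for small $\eta$.

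Now take any pattern, and regard $c$ as a function on $\mathrm{SO}(3)$ that is constant on the cells. Then $v_k=|\{x:c(s_kx)\ne g_k(c(x))\}|$. Put $E_y=\{x:c(x)\ne c(xy)\}$. If neither $x$ nor $xy$ belongs to the set defining $v_k$, then $x\in E_y$ if and only if $s_kx\in E_y$. Hence $|E_y\triangle s_kE_y|\le2v_k$.

Translation is continuous in $L^2$, so $|E_y|$ is a continuous function of $y$. It vanishes at the identity, and its mean is $1-\sum_ap(V_a)^2\ge M$. Since the group is connected, $|E_y|=M/2$ for some $y$. Each half-turn occurs at least $\lfloor n/3\rfloor\ge n/5$ times, and (6.2) gives

$$2nv\ge\frac n5\cdot\frac{\kappa M}4.$$

We can take $\kappa_0=\kappa/40$. ∎

**Corollary 6.3.** *Fix $r,n\ge2$ and $\lambda\ge1$. The implication "$\delta_{r,\lambda}\to0$ implies $h\to0$" holds for all sequences of normalized tensors with $n$ slices and common degrees if and only if $\min(r,\lambda,n)\le2$. The same is true for $h_*$.*

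*Proof.* For $r=2$ use Proposition 5.2, and for $\lambda\le2$ use Proposition 5.5. For $n=2$ we have $\delta_{r,\lambda}\ge\delta_{r,2}$ for every $\lambda$, and Proposition 5.5 applies again. In the remaining cases the implication fails by Proposition 6.2. ∎

## 7. Conclusions

We have determined what a nearly maximal core norm implies in the tensor partitioning method of [6], when the $n\ge2$ graphs have common degrees. For rank $(2,2,1)$ it means that the mean graph has a small absolute spectral gap. For ranks $(2,2,2)$ and $(2,2,3)$ it gives a dihedral pattern, with a worst-case violation of order exactly $\delta^{1/(2n)}$. When $r$, $\lambda$ and $n$ are all at least 3, it need not give a good pattern of any kind.

For arbitrary degrees we have characterized the case $\delta_{2,3}=0$ and proved the rounding bound with weights taken from the computed matrix $U$. We do not claim a two-sided inequality in the original edge weights in that generality, nor that the exponent in Proposition 5.5 is sharp for $r\ge3$. The numerical constants have not been optimized.

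The results support the practice in [6] of inspecting $U$ and the core tensor, and not only the core norm. They also show that a solution which cannot be brought to indicator form may still describe an exact partition into more than two classes, which Algorithm 1 computes.

## Appendix A. Lemma for a Cyclic Group

Hermon and Olesker-Taylor [7] study random Cayley graphs of abelian groups of order $m$ with $n$ generators. Under suitable conditions they obtain a spectral gap of order $m^{-2/n}$, and they conjecture edge expansion of order $m^{-1/n}$. We need only the existence of generators with such expansion, for prime $m$ and with one generator prescribed. We give a direct proof.

**Lemma A.1.** *Let $m$ be an odd prime, $n\ge1$ and $L=\mathrm e\,m^{1/n}$. There are $b_1,\dots,b_n\in\mathbb Z_m$, with $b_1=1$, such that every $E\subset\mathbb Z_m$ satisfies*

$$|E|\,(1-|E|)\le\frac Ln\sum_{k=1}^n|E\triangle(E+b_k)|.$$

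*Proof.* Put $\varrho=1-1/L$ and

$$\Psi(x)=\log\frac{|1-\varrho\,\mathrm e^{2\pi\mathrm ix}|^2}{(1-\varrho)^2}=\sum_{j\ge1}\frac{2\varrho^j}j\,(1-\cos2\pi jx).$$

The function $\mathrm e^{-\Psi}$ is a multiple of the Poisson kernel. It is even, decreases on $[0,\frac12]$, and has integral $(1-\varrho)/(1+\varrho)=1/(2L-1)$ over a period. Since $m\ge3$ and $L\ge2$,

$$\sum_{\ell=1}^{m-1}\mathrm e^{-\Psi(\ell/m)}\le\frac m{2L-1}\le\frac{m-1}L.$$

Choose $b_2,\dots,b_n$ independently and uniformly among the nonzero residues. For fixed $\ell\ne0$, the products $\ell b_2,\dots,\ell b_n$ have the same joint distribution. Thus the expected value of

$$\sum_{\ell\ne0}\prod_{k=1}^n\mathrm e^{-\Psi(\ell b_k/m)}$$

is at most $(m-1)L^{-n}<\mathrm e^{-n}$. Hence there is a choice for which

$$\sum_{k=1}^n\Psi(\ell b_k/m)\ge n\qquad\text{for all }\ell\ne0.\tag{A.1}$$

Let $\hat\chi(\ell)=\frac1m\sum_{x\in E}\mathrm e^{-2\pi\mathrm i\ell x/m}$. Parseval's identity gives

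$$\sum_{\ell\ne0}|\hat\chi(\ell)|^2=|E|(1-|E|),\qquad|E\triangle(E+b)|=2\sum_{\ell\ne0}|\hat\chi(\ell)|^2\Big(1-\cos\frac{2\pi\ell b}m\Big).$$

Multiply (A.1) by $|\hat\chi(\ell)|^2$ and sum over $\ell\ne0$. Using $|E\triangle(E+jb)|\le j\,|E\triangle(E+b)|$, we obtain

$$n|E|(1-|E|)\le\sum_k\sum_{j\ge1}\frac{\varrho^j}j\,|E\triangle(E+jb_k)|\le(L-1)\sum_k|E\triangle(E+b_k)|.\qquad∎$$

## References

[1] A. S. Bandeira, A. Singer, and D. A. Spielman. A Cheeger inequality for the graph connection Laplacian. *SIAM J. Matrix Anal. Appl.*, 34:1611–1630, 2013.

[2] O. Becker and J. Mosheiff. Abelian groups are polynomially stable. arXiv:1811.00578, 2018.

[3] J. Bourgain and A. Gamburd. A spectral gap theorem in SU(d). *J. Eur. Math. Soc.*, 14:1455–1511, 2012.

[4] F. R. K. Chung. *Spectral Graph Theory*. American Mathematical Society, 1997.

[5] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.*, 2:225–247, 2006.

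[6] L. Eldén and M. Dehghan. Spectral partitioning of large and sparse tensors using low-rank tensor approximation. arXiv:2012.07689, 2020.

[7] J. Hermon and S. Olesker-Taylor. Geometry of random Cayley graphs of Abelian groups. arXiv:2102.02801, 2021.

[8] B.-Y. Jing, T. Li, Z. Lyu, and D. Xia. Community detection on mixture multilayer networks via regularized tensor decomposition. *Ann. Statist.*, 49:3181–3205, 2021.

[9] C. Lange, S. Liu, N. Peyerimhoff, and O. Post. Frustration index and Cheeger inequalities for discrete and continuous magnetic Laplacians. *Calc. Var. Partial Differential Equations*, 54:4165–4196, 2015.

[10] L. Trevisan. Max cut and the smallest eigenvalue. *SIAM J. Comput.*, 41:1769–1786, 2012.

[11] F. Vigolo. Measure expanding actions, expanders and warped cones. *Trans. Amer. Math. Soc.*, 371:1951–1979, 2019.
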